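# Logistic Regression Compared to Normal Discriminant Analysis at Every Sample Size

Claude

*Autonomous unpublished manuscript*

Two $p$-variate normal populations share an unknown covariance matrix, and a linear discriminant is fitted to $n$ labeled cases, $2\le p\le n-2$. Efron showed that logistic regression is asymptotically less efficient than normal discrimination. This article makes the comparison exactly. For every affine equivariant linear procedure, we find the distribution of the angular error given all invariant statistics. It depends on the procedure only through the training correlation with Fisher's score, and is stochastically decreasing in that correlation. Whenever logistic regression exists and gives a different direction from normal discrimination, it is more likely than not to give the worse one, whatever cross-validation reports. We also compute the expected loss of separation, treat the error rate in the balanced case, and extend an inequality for the expectation to several populations.

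## 1. INTRODUCTION AND SUMMARY

A training set consists of labels $y_1,\dots,y_n$, with $n_1\ge1$ ones and $n_0\ge1$ zeros, and independent vectors

$$x_j\sim\mathcal N_p(\mu_{y_j},\Sigma),\qquad 2\le p\le n-2. \tag{1.1}$$

The labels are held fixed; if they are random, we condition on them. Put $\delta=\mu_1-\mu_0$ and assume $\Delta\equiv(\delta'\Sigma^{-1}\delta)^{1/2}>0$.

A linear procedure produces a score $b_0+b'x$ with $b\neq0$. Its standardized angular error $\alpha\in[0,\pi]$ is given by

$$\cos\alpha=\frac{b'\delta}{\Delta\,(b'\Sigma b)^{1/2}}. \tag{1.2}$$

The score separates the populations by $\Delta\cos\alpha$ standard deviations, so $\alpha$ determines its whole ROC curve. Normal discrimination uses Fisher's direction $\hat\Sigma^{-1}(\bar x_1-\bar x_0)$. Its angular error is written $\hat\alpha$, and that of logistic regression $\bar\alpha$.

Efron [5] computed the asymptotic relative efficiency (ARE) of these two procedures. He remarked that logistic regression has to lose under (1.1), "at least asymptotically." Is the qualification needed? And since both procedures can be run on one training set, can anything in that set indicate that logistic regression has probably done better this time? For angular error the answer to both questions is no.

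The reason is a property that Efron used to simplify his calculations. Call a procedure *equivariant* if, whenever every $x_j$ is replaced by $a+Gx_j$ with $G$ nonsingular, the new score of $a+Gx$ is a positive multiple of the old score of $x$. The procedure need only be defined on an invariant set of samples, as logistic regression is defined when the two groups overlap [1]. Normal discrimination, logistic and probit regression, and Firth's method [6] are equivariant. So is any choice among them made by cross-validation. (We condition on auxiliary randomization.) Ridge and lasso penalties are not equivariant.

Let $r$ be the sample correlation between a procedure's training scores and the labels. It is an increasing function of the two-sample $t$ statistic of the scores. Its largest possible value $R$ is attained by Fisher's score, and

$$\cos\theta\equiv r/R \tag{1.3}$$

is the sample correlation between the two scores. The following results hold for equivariant linear procedures under (1.1), conditionally on all invariant statistics.

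1. The distribution of $\alpha$ has an explicit density, in which the data appear only through $R$ and $\theta$ (Theorem 1).
2. Of any two procedures, the one with the larger $r$ has stochastically smaller angular error. If $r_1>|r_2|$, the first is also the closer of the two with probability greater than one half (Theorem 2).
3. If $\theta\le\pi/2$, a procedure retains in expectation at most the fraction $\cos\theta$ of the separation achieved by normal discrimination. The fraction is known exactly. Up to a remainder bounded uniformly in $p$ and $\Delta$ (Theorem 3), it is

$$F=\frac{\cos\theta}{(1+\kappa\sin^2\theta)^{1/2}},\qquad \kappa\equiv\frac{n_1n_0}{n^2}\Delta^2. \tag{1.4}$$

The third result may be surprising. Fisher's direction is chosen to maximize $r$, so one expects part of its lead on the training set to be overfitting. Yet the expected out-of-sample ratio is never more favorable to the competitor than the in-sample ratio $r/R$.

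The next tabulation shows how often logistic regression wins in large samples with $n_1=n_0$. The entries are limits of $\operatorname{prob}\{\bar\alpha<\hat\alpha\}$, obtained from Efron's ARE values in Section 7.

| $\Delta$ | 2 | 2.5 | 3 | 3.5 | 4 |
|---|---|---|---|---|---|
| ARE | .899 | .786 | .641 | .486 | .343 |
| $p=2$ | .45 | .42 | .39 | .35 | .31 |
| $p=5$ | .38 | .31 | .25 | .18 | .12 |
| $p=11$ | .30 | .21 | .13 | .07 | .03 |

The closest earlier comparisons are those of Mai and Liao [12] and Taheri, Pedarsani and Thrampoulidis [18]. They show that least squares, which gives Fisher's direction, has the smallest limiting error among unpenalized convex loss methods when $p$ and $n$ grow proportionally. Mai and Liao also treat linear combinations of such methods and ridge penalties, and estimate the limiting error from the training data. Theorem 2 needs no limit, convexity or loss function, and it orders entire distributions.

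In finite samples, Das Gupta [4] proved optimality properties of the maximum likelihood rule for misclassification probabilities averaged over training sets. Pav [14] bounded the mean of the portfolio analogue of $\cos\alpha$. The case $\theta=0$ of Theorem 1 is essentially known; see [17], and [9] for the portfolio version. Bates, Hastie and Tibshirani [2] proved that, given the design, cross-validation is independent of the true error of least squares in the normal linear model, and they studied logistic regression by simulation. Theorem 1 is a counterpart for classifiers. Conditioning on a maximal invariant is, of course, a classical device.

Section 5 includes the intercept when the sample sizes and the prior probabilities are equal. Section 6 treats several populations. Nothing is claimed about nonlinear rules, nonequivariant procedures, or nonnormal populations, where logistic regression keeps its usual justification.

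## 2. THE EXACT DISTRIBUTION OF ANGULAR ERROR

By equivariance we may work in Efron's standard situation, $\Sigma=I$ and $\mu_1=-\mu_0=(\Delta/2)e_1$. Then $\cos\alpha=e_1'b/|b|$. The symbol $E_0$ denotes expectation when both means are replaced by zero, which we call the null distribution.

Let $X$ be the centered $n\times p$ data matrix and $L$ its column space, which has dimension $p$ with probability one. Two training sets are affine images of each other exactly when they have the same $L$. So conditioning on $L$ is conditioning on all invariant statistics.

Let $U$ be an orthonormal basis of $L$, chosen as any measurable function of $L$. Let $\tilde y$ be the centered label vector scaled to unit length. Define

$$A=X'U,\qquad U'\tilde y=Rw,\quad |w|=1,\qquad \nu=\Delta\,(n_1n_0/n)^{1/2},\qquad h=\nu R. \tag{2.1}$$

Thus $X=UA'$. We also use Kummer's function in the form

$$H_{k,d}(z)\equiv{}_1F_1(k/2;\,d/2;\,z^2/2).$$

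If $Z$ is spherically distributed in $d$ dimensions with $|Z|^2\sim\chi^2_k$, then $Ee^{t'Z}=H_{k,d}(|t|)$, as a termwise expansion shows.

*Lemma 1:* (a) For an equivariant procedure, $b$ is a positive multiple of $(A')^{-1}v$, where the unit vector $v$ is a function of $L$ and $w'v=\cos\theta$. Normal discrimination has $v=w$.

(b) Under the null distribution, $A$ is independent of $L$, and its law is unchanged by orthogonal multiplication on either side. Moreover $A=QT$, where $Q$ is a uniformly distributed orthogonal matrix and $T$ is an independent lower triangular matrix with independent entries

$$T_{ii}\sim\chi_{n-1-p+i},\qquad T_{ij}\sim\mathcal N(0,1)\quad(i>j). \tag{2.2}$$

(c) In the standard situation, the law of $A$ given $L$ has density

$$\exp(h\,\xi'Tw)/H_{n-1,p}(h),\qquad \xi\equiv Q'e_1, \tag{2.3}$$

with respect to its null law.

*Proof:* The unit vector along $Xb=UA'b$ is invariant, so it equals $Uv$ with $v$ a function of $L$. Then $r=\tilde y'Uv=Rw'v$. Fisher's direction is a positive multiple of the least squares vector $(X'X)^{-1}X'\tilde y=R(A')^{-1}w$. This proves (a).

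Under the null distribution, $X=Z(X'X)^{1/2}$. Here $Z$ is a uniform orthonormal frame orthogonal to $\mathbf 1$, independent of the Wishart matrix $X'X\sim\mathcal W_p(n-1,I)$. Given $L$, we have $Z=UO$ with $O$ uniform orthogonal. Hence $A=(X'X)^{1/2}O'$ has the stated independence and invariance, and $A'A\sim\mathcal W_p(n-1,I)$. Orthogonalizing the columns of $A$ from last to first gives (2.2), which is Bartlett's decomposition [13].

Finally, the likelihood ratio of $X$ against the null distribution is

$$\exp(\nu\,\tilde y'Xe_1-\nu^2/2)=\exp(h\,e_1'Aw-\nu^2/2). \tag{2.4}$$

Under the null distribution $Aw$ is spherical with $|Aw|^2\sim\chi^2_{n-1}$. This gives the normalizing constant in (2.3). ∎

*Theorem 1:* Let $m(s)=E\exp(s\chi_{n-p})$. Given $L$, the angular error of an equivariant procedure has density

$$f(\alpha\mid h,\theta)=c_p\sin^{p-2}\!\alpha\;\,m(h\cos\theta\cos\alpha)\;e^{(h\cos\theta\sin\alpha)^2/2}\;\frac{H_{n-1,p-1}(h\sin\theta\sin\alpha)}{H_{n-1,p}(h)} \tag{2.5}$$

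on $[0,\pi]$, where $1/c_p=\int_0^\pi\sin^{p-2}a\,da$. In particular, given $(R,\theta)$, the angular error is independent of every invariant statistic.

*Proof:* Choose $U$ so that $v=e_1$ and $w=e_1\cos\theta+e_p\sin\theta$. Since $(T')^{-1}e_1=e_1/T_{11}$, we have $b/|b|=Qe_1$ and $\cos\alpha=\xi_1$. Also

$$Tw=(T_{11},T_{21},\dots,T_{p1})'\cos\theta+T_{pp}\,e_p\sin\theta. \tag{2.6}$$

Under the null distribution $\xi$ is uniform on the sphere. So $\alpha$ has density $c_p\sin^{p-2}\alpha$, and $(\xi_2,\dots,\xi_p)'=u\sin\alpha$ with $u$ an independent uniform unit vector.

Now average (2.3) with $\alpha$ fixed. The entry $T_{11}$ gives the factor $m$. The normal entries $T_{21},\dots,T_{p1}$ give the exponential factor, whatever the value of $u$. The spherical vector $T_{pp}u$ gives $H_{n-1,p-1}$. ∎

By (2.4), the likelihood ratio of $L$ itself is $e^{-\nu^2/2}H_{n-1,p}(h)$, which depends on $L$ only through $R$. The distribution of $\theta$ given $R$ is therefore free of the parameters, and can be simulated once for any given procedure, design and dimension.

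## 3. TWO PROCEDURES ON ONE TRAINING SET

Fix $L$ and unit vectors $v_1,v_2$. Put $c_i=w'v_i$, and let $\alpha_i$ be the angular error of $(A')^{-1}v_i$. The next lemma compares each outcome with the one in which the two errors are interchanged.

*Lemma 2:* Suppose $c_1>|c_2|$. Let $g$ be a bounded measurable function with $g(z_2,z_1)=-g(z_1,z_2)$ and

$$g(z_1,z_2)\ge|g(-z_2,-z_1)|\quad\text{whenever } z_1>|z_2|. \tag{3.1}$$

Then $E\{g(\cos\alpha_1,\cos\alpha_2)\mid L\}\ge0$. The inequality is strict if $g>0$ on a nonempty open subset of $\{1>z_1>|z_2|\}$.

*Proof:* Choose $U$ so that $v_1,v_2$ lie in the first two coordinates, and regard them as vectors in the plane. Let $T_0$ be the upper left $2\times2$ block of $T$. Let $\eta$ and $w_0$ consist of the first two coordinates of $\xi$ and $w$. Define

$$\ell_i=|(T_0')^{-1}v_i|^{-1},\qquad u_i=\ell_i(T_0')^{-1}v_i,\qquad \gamma=u_1'u_2.$$

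Then $\cos\alpha_i=\eta'u_i$ and $u_i'T_0w_0=c_i\ell_i$. Write $\eta=s(u_1-u_2)+t(u_1+u_2)$, so that

$$\cos\alpha_1=(1+\gamma)t+(1-\gamma)s,\qquad \cos\alpha_2=(1+\gamma)t-(1-\gamma)s. \tag{3.2}$$

Three facts hold under the null distribution.

(i) The triple $(\ell_1,\ell_2,\gamma)$ has the same law as $(\ell_2,\ell_1,\gamma)$. Indeed, it is determined by the numbers $v_i'(A'A)^{-1}v_j$, some reflection interchanges $v_1$ and $v_2$, and $A'A$ is orthogonally invariant.

(ii) Given $T$, the law of $(s,t)$ depends only on $\gamma$ and is unchanged by separate changes of sign. This is because $\eta$ is rotationally symmetric, while $u_1\mp u_2$ are orthogonal with squared lengths $2(1\mp\gamma)$.

(iii) The last $p-2$ rows of $T$ are independent of $T_0$. Averaging (2.3) over those rows and over the last $p-2$ coordinates of $\xi$ gives $k(|\eta|)\exp(h\eta'T_0w_0)$ for some positive function $k$. Here $|\eta|^2=2(1-\gamma)s^2+2(1+\gamma)t^2$.

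It follows that the density of $(\gamma,s,t)$ with respect to its null law is

$$\Lambda(s,t)=k(|\eta|)\,E_0\big[\exp\{hs(c_1\ell_1-c_2\ell_2)+ht(c_1\ell_1+c_2\ell_2)\}\mid\gamma\big].$$

Let $\ell\ge\ell_*$ be the ordered values of $\ell_1,\ell_2$, and put

$$a=c_1\ell-c_2\ell_*,\quad a_*=c_1\ell_*-c_2\ell,\quad d=c_1\ell+c_2\ell_*,\quad d_*=c_1\ell_*+c_2\ell.$$

Because $c_1>|c_2|$, we have $-a<a_*\le a$ and $-d<d_*\le d$. Fix $s>0$ and let $D(t)=\Lambda(s,t)-\Lambda(-s,t)$. By (i),

$$D(t)=k(|\eta|)\,E_0\big[\sinh(hsa)\,e^{htd}+\sinh(hsa_*)\,e^{htd_*}\mid\gamma\big].$$

In $\{D(t)\pm D(-t)\}/2$, the exponentials become hyperbolic cosines or hyperbolic sines. For $t>0$, the first term inside the expectation is then positive and strictly exceeds the negative of the second. Thus

$$D(t)>|D(-t)|\qquad(s,t>0). \tag{3.3}$$

Write $z_i=\cos\alpha_i$. By (3.2), changing the sign of $s$ interchanges $z_1$ and $z_2$, and changing the sign of $t$ sends $(z_1,z_2)$ to $(-z_2,-z_1)$. The quadrant $s,t>0$ is the set $z_1>|z_2|$. Summing over the four quadrants and using (ii) gives

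$$E\{g\mid L\}=E_0\big[\{g(z_1,z_2)D(t)+g(-z_2,-z_1)D(-t)\}\,1_{\{s,t>0\}}\big].$$

This is nonnegative by (3.1) and (3.3). For strictness, note that $\gamma$ has support $[-1,1]$ and that the support of $\eta$ contains the unit circle. Hence $(z_1,z_2)$ has support $[-1,1]^2$. ∎

*Theorem 2:* Let two equivariant procedures have training correlations $r_1,r_2$ and angular errors $\alpha_1,\alpha_2$. The following hold conditionally on $L$.

(a) If $r_1>r_2$, then $\operatorname{prob}\{\alpha_1<a\}>\operatorname{prob}\{\alpha_2<a\}$ for all $0<a<\pi$.

(b) If $r_1>|r_2|$, then $\operatorname{prob}\{\alpha_1<\alpha_2\}>\tfrac12$.

(c) If $r_1>|r_2|$, the acute angles $\alpha_i^*=\min(\alpha_i,\pi-\alpha_i)$ satisfy

$$\operatorname{prob}\{(\alpha_1^*,\alpha_2^*)\in S\}\ge\operatorname{prob}\{(\alpha_2^*,\alpha_1^*)\in S\}$$

for every Borel set $S\subset\{(a_1,a_2):a_1<a_2\}$.

*Proof:* For (b), take $g=\operatorname{sign}(z_1-z_2)$ in Lemma 2; ties have probability zero. For (c), take $g=1_S(a_1,a_2)-1_S(a_2,a_1)$ with $a_i=\arccos|z_i|$.

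For (a), first let $0\le\theta_1<\theta_2\le\pi/2$. If $a\le\pi/2$, take $g=1_{\{z_1>\cos a\}}-1_{\{z_2>\cos a\}}$. This satisfies (3.1), because $z_1>|z_2|$ and $-z_2>\cos a$ together imply $z_1>\cos a>z_2$.

If $a>\pi/2$, use (2.5). The factors there that involve $\theta$ are, apart from $e^{(h\sin\alpha)^2/2}$,

$$m(h\cos\theta\cos\alpha)\cdot e^{-z^2/2}H_{n-1,p-1}(z),\qquad z=h\sin\theta\sin\alpha.$$

For $\alpha>\pi/2$, the first factor increases strictly with $\theta$. The second is the mean of $(\frac{n-1}2)_J/(\frac{p-1}2)_J$, where $J$ is Poisson with mean $z^2/2$ and $(c)_J$ is the rising factorial. This ratio increases with $J$, so the second factor also increases with $\theta$. Hence $\operatorname{prob}\{\alpha\ge a\}$ increases strictly with $\theta$.

This proves monotonicity for $\theta\in[0,\pi/2]$. The identity $f(\alpha\mid h,\theta)=f(\pi-\alpha\mid h,\pi-\theta)$ extends it to $[0,\pi]$. ∎

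Part (b) is closeness in Pitman's sense [15], and (c) is the joint likelihood ratio ordering of Shanthikumar and Yao [16]. One consequence of (a) concerns selection. Among finitely many equivariant procedures, choosing the largest training $t$ statistic gives an angular error stochastically no larger than any other invariant method of choosing, cross-validation included.

*Corollary:* Suppose $\max(n_1,n_0)\ge4$. For almost every $L$ at which the logistic regression estimate exists, (a)–(c) hold with $\alpha_1=\hat\alpha$ and $\alpha_2=\bar\alpha$.

*Proof:* We must show that $0<r<R$ for logistic regression. By the likelihood equations, its scores have the same sample covariance with the labels as with the fitted probabilities. The slope is nonzero since $\bar x_1\ne\bar x_0$, so this covariance is positive.

Let $\phi$ be the projection of $\tilde y$ on $L$. If $r=R$, the fit is the logistic fit on $\phi$ alone, and the residual vector of that fit is orthogonal to $L$. Rotations fixing $\mathbf 1$ and $y$ preserve the law of $X$. So, given $\phi$, the orthogonal complement of $\phi$ in $L$ is a uniformly distributed $(p-1)$-dimensional subspace of $\{\mathbf 1,y,\phi\}^\perp$.

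Outside a null set, the residual vector must therefore lie in the span of $\mathbf 1,y,\phi$. In the larger group, a logistic curve would then meet a straight line at four distinct points. This is impossible for a curve with one inflection. ∎

Without the condition on the sample sizes, the weak form of (a) still holds, since $r\le R$ always.

## 4. EXPECTED SEPARATION

The exact expectation involves a beta variable $\omega$ with parameters $\frac12$ and $\frac{n-1}2$. Put

$$\varphi_j(\sigma)=E(1-\omega\sigma)^j,\qquad 0\le\sigma\le1.$$

*Lemma 3:* For $j=0,1,\dots$,

$$\Big(1+\frac{2j\sigma}{n-2}\Big)^{-1/2}\le\varphi_j(\sigma)\le\Big(1+\frac{2j\sigma}{n}\Big)^{-1/2}. \tag{4.1}$$

*Proof:* The product of $\omega$ and an independent $\chi^2_n$ is $\chi^2_1$. By Jensen's inequality,

$$\varphi_j(\sigma)\le Ee^{-j\sigma\omega}\le Ee^{-j\sigma\chi^2_1/n},$$

which is the upper bound.

For the lower bound, use $1-\omega\sigma\ge(1-\omega)^\sigma$. The variable $-\log(1-\omega)$ has density proportional to $(e^t-1)^{-1/2}e^{-(n-2)t/2}$. The ratio of this to the density of $\chi^2_1/(n-2)$ is decreasing. So $-\log(1-\omega)$ is stochastically smaller than $\chi^2_1/(n-2)$. ∎

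*Theorem 3:* For every equivariant procedure,

$$E\{\cos\alpha\mid L\}=\frac{h\,E\chi_{n-p}}{p}\,\cos\theta\;\frac{E\,H_{n,p+2}\big(h(1-\omega\sin^2\theta)^{1/2}\big)}{H_{n-1,p}(h)}, \tag{4.2}$$

the last expectation being over $\omega$. If $\theta<\pi/2$, then

$$0<\frac{E\{\cos\alpha\mid L\}}{E\{\cos\hat\alpha\mid L\}}\le\cos\theta, \tag{4.3}$$

and the ratio tends to $\cos\theta$ as $h\to0$. For all $\theta$, with $F$ as in (1.4),

$$\big|E\{\cos\alpha\mid L\}-F\,E\{\cos\hat\alpha\mid L\}\big|\le(1-F)\,\varepsilon,\qquad E\varepsilon\le10/\sqrt n. \tag{4.4}$$

Here $\varepsilon\ge0$ depends on the data only through $R$, and does not depend on the procedure.

*Proof:* Use the basis of Theorem 1 and put $\sigma=\sin^2\theta$. For $\xi$ uniform on the sphere,

$$\frac{E\,\xi(\xi'z)^{2j+1}}{(2j+1)!}=\frac{z\,|z|^{2j}}{p\,4^j\,j!\,(p/2+1)_j},$$

and the even powers contribute nothing. By (2.3) and (2.6), we therefore need $E_0\{T_{11}|Tw|^{2j}\}$.

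Weighting by $T_{11}$ adds one degree of freedom to $T_{11}^2$. Under this weighting, (2.6) shows that $|Tw|$ has the law of

$$|G\cos\theta+\chi_{n-1}u\sin\theta|,$$

where $G\sim\mathcal N_n(0,I)$, $u$ is a uniform unit vector in $n$ dimensions, and $G$, $u$, $\chi_{n-1}$ are independent. Now $\chi_{n-1}u$ has the law of $(1-\omega)^{1/2}G_*$, with $G_*$ an independent copy of $G$. Given $\omega$, the sum is thus $\mathcal N_n(0,(1-\omega\sigma)I)$. Hence

$$E_0\{T_{11}|Tw|^{2j}\}=E\chi_{n-p}\cdot2^j(n/2)_j\,\varphi_j(\sigma).$$

Collecting terms gives

$$E\{\cos\alpha\mid L\}=\cos\theta\sum_{j\ge0}a_j\varphi_j(\sigma),\qquad a_j=\frac{h\,E\chi_{n-p}}{p\,H_{n-1,p}(h)}\cdot\frac{(n/2)_j\,(h^2/2)^j}{(p/2+1)_j\,j!}. \tag{4.5}$$

This is (4.2). Since $\sum a_j=E\{\cos\hat\alpha\mid L\}$, $0<\varphi_j\le1$ and $\varphi_0=1$, we also have (4.3) and its sharpness.

For (4.4), put $\lambda=\nu^2/2$, so that $\kappa=2\lambda/n$. By Lemma 3, $\varphi_j(\sigma)=(1+2j^*\sigma/n)^{-1/2}$ for some $j^*$ between $j$ and $jn/(n-2)$. Since $n\ge4$, we have $|j^*-\lambda|\le2|j-\lambda|+4\lambda/n$.

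For $P,P_0\ge1$ we have $|P^{-1/2}-P_0^{-1/2}|\le|P-P_0|/P_0$. Also $1-F^2=(1+\kappa)\sigma/(1+\kappa\sigma)$. Therefore

$$|\varphi_j(\sigma)-(1+\kappa\sigma)^{-1/2}|\le(1-F^2)\,d_j,\qquad d_j\equiv\frac{4|j-\lambda|}{n+2\lambda}+\frac4n.$$

As $1-F^2\le2(1-F)$, the first inequality in (4.4) holds with $\varepsilon=2\sum a_jd_j$.

It remains to bound $E\varepsilon$. The coefficient $a_j$ comes from the term of degree $2j+1$ in the exponential (2.4). With $N=\tilde y'Xe_1$, which is standard normal under the null distribution,

$$Ea_j=e^{-\lambda}\,\frac{E_0\{(\nu N)^{2j+1}\cos\hat\alpha\}}{(2j+1)!}\le\frac{e^{-\lambda}\nu^{2j+1}E_0|N|^{2j+1}}{(2j+1)!}=P_{j+1/2},$$

where $P_x\equiv e^{-\lambda}\lambda^x/\Gamma(x+1)$.

Let $x$ run over $\frac12,\frac32,\dots$. The sum $\sum P_x$ vanishes at $\lambda=0$, and its derivative in $\lambda$ telescopes to the gamma density $P_{-1/2}$. So $\sum P_x\le1$. From $(x-\lambda)P_x=\lambda(P_{x-1}-P_x)$ we get

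$$\sum(x-\lambda)^2P_x=\lambda\sum P_x+\lambda(\tfrac12-\lambda)P_{-1/2}\le\lambda+1.$$

By the Schwarz inequality, $\sum|j-\lambda|\,Ea_j\le\frac12+(\lambda+1)^{1/2}$. Finally,

$$n+2\lambda=(n-2)+2(\lambda+1)\ge2\{n(\lambda+1)\}^{1/2}.$$

Hence $E\varepsilon\le2(6/n+2/\sqrt n)\le10/\sqrt n$. ∎

The remainder in (4.4) is proportional to $1-F$. The formula therefore remains informative when the two procedures nearly agree, as they do for fixed $p$ and large $n$.

## 5. INTERCEPT AND ERROR RATE

Suppose a new case comes from each population with probability one half, and is assigned to Population 1 when its score is positive. Let ER be the probability of misclassification given the training set, and let $\widehat{\mathrm{ER}}$ be its value for normal discrimination.

*Theorem 4:* If $n_1=n_0$, then for every equivariant linear procedure and every $e<\frac12$,

$$\operatorname{prob}\{\mathrm{ER}\le e\mid L\}\le\operatorname{prob}\{\widehat{\mathrm{ER}}\le e\mid L\}. \tag{5.1}$$

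*Proof:* In the standard situation, the grand mean $\bar x$ is $\mathcal N_p(0,I/n)$ and independent of $X$. Put $u=b/|b|$. By translation equivariance, the rule has the form $u'x>\tau$ with $\tau=u'\bar x+k(X)$. Normal discrimination has $k=0$. The error rate is

$$\mathrm{ER}=\tfrac12\Phi\big(\tau-\tfrac\Delta2\cos\alpha\big)+\tfrac12\Phi\big(-\tau-\tfrac\Delta2\cos\alpha\big).$$

This is at least $\frac12$ when $\cos\alpha\le0$. Otherwise it increases with $|\tau|$ and with $\alpha$. So, for given $\alpha$, the values of $\tau$ with $\mathrm{ER}\le e$ form a symmetric interval, possibly empty, which shrinks as $\alpha$ grows. Let $\psi(\alpha)$ be its probability under $\mathcal N(0,1/n)$.

Given $X$, we have $\tau\sim\mathcal N(k,1/n)$. Hence $\operatorname{prob}\{\mathrm{ER}\le e\mid X\}\le\psi(\alpha)$, with equality when $k=0$. Since $\psi$ is nonincreasing, Theorem 2(a) gives (5.1). ∎

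For unequal sample sizes or prior probabilities, Theorem 2 still orders the ROC curves. We make no claim about the fitted intercepts in that case.

## 6. SEVERAL POPULATIONS

Now let there be $q+1$ normal populations with common covariance matrix, all represented in the training set, where $q<p\le n-q-1$. Assume that $M=(\mu_1-\mu_0,\dots,\mu_q-\mu_0)$ has rank $q$.

A procedure gives $q$ scores $B'x$, with $B$ of rank $q$. It is equivariant if the change $x\mapsto a+Gx$ replaces $B$ by $(G')^{-1}B$, up to a right factor of positive determinant. Normal discrimination uses $\hat B=\hat\Sigma^{-1}\hat M$. Multinomial logistic regression, whose asymptotic efficiency was studied in [3], is another example wherever it exists and has rank $q$.

The analogues of $\cos\alpha$ and $\cos\theta$ are

$$V(B)=\frac{\det B'M}{\{\det(B'\Sigma B)\det(M'\Sigma^{-1}M)\}^{1/2}},\qquad \rho=\frac{\det B'S\hat B}{\{\det(B'SB)\det(\hat B'S\hat B)\}^{1/2}},$$

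where $S=X'X$. Thus $V(B)$ is the signed fraction of the Mahalanobis volume of the simplex of means that the scores retain. The number $\rho$ is the signed product of the sample canonical correlations between the two sets of scores.

For a matrix $\Theta$ with $q$ columns and singular values $d_1,\dots,d_q$, put

$$\Psi(\Theta)=E\exp\Big(\sum_i d_iO_{ii}\Big),$$

where $O$ is a uniform orthogonal matrix of order $p+2$. This is a convex function of $(d_i)$, unchanged by permutations and sign changes. Any such function of the singular values is convex as a function of the matrix [10].

Below, a subscript 0 on a $p\times q$ matrix denotes its top $q\times q$ block. The next identity is of the kind found by Herz [8]; we include a proof.

*Lemma 4:* Let $\Xi$ be a uniformly distributed $p\times q$ matrix with orthonormal columns. There is a constant $c>0$ such that, for every $p\times q$ matrix $\Theta$,

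$$E\{\det\Xi_0\,\exp\operatorname{tr}(\Xi'\Theta)\}=c\,\det\Theta_0\;\Psi(\Theta). \tag{6.1}$$

*Proof:* By continuity, assume that $\Theta$ has rank $q$. Multiplying $\Theta$ on the right by a rotation changes neither side. So take $\Theta=JD$, where $J$ has orthonormal columns and $D=\operatorname{diag}(d_i)$.

Write $\Xi=JZ+J_\perp Z_\perp$ and expand $\det\Xi_0$ by the Cauchy–Binet formula. A term containing a row of $Z_\perp$ contributes zero, since the sign of that row can be reversed. The left side of (6.1) is therefore

$$\det J_0\;E\{\det Z\,e^{\operatorname{tr}ZD}\}=\det\Theta_0\;\psi(\Theta),$$

where $\psi$ is a continuous symmetric function of the $d_i$.

Next let $G=\Xi C^{1/2}$ be a standard normal $p\times q$ matrix, with $C\sim\mathcal W_q(p,I)$. Then

$$\det\Theta_0\;e^{\operatorname{tr}\Theta'\Theta/2}=E\{\det G_0\,e^{\operatorname{tr}G'\Theta}\}=\det\Theta_0\;E\{\det C\;\psi(\Theta C^{1/2})\}.$$

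Weighting by $\det C$ turns $C$ into $\tilde C\sim\mathcal W_q(p+2,I)$. The same decomposition of a $(p+2)\times q$ normal matrix gives $e^{\operatorname{tr}\Theta'\Theta/2}=E\Psi(\Theta\tilde C^{1/2})$.

So $(E\det C)\,\psi$ and $\Psi$, regarded as functions of the eigenvalues of a $\mathcal W_q(p+2,\Theta'\Theta)$ matrix, have equal expectations for every positive definite $\Theta'\Theta$. By completeness of the Wishart family, they coincide. ∎

*Theorem 5:* For every equivariant procedure, on the event $\rho\ge0$,

$$0\le E\{V(B)\mid L\}\le\rho\,E\{V(\hat B)\mid L\}. \tag{6.2}$$

*Proof:* Take $\Sigma=I$, and let $Y$ be the centered $n\times q$ matrix of indicators of Populations $1,\dots,q$. Write the polar decompositions $M=P\Gamma$ and $U'Y\Gamma=WK$, where $P,W$ have orthonormal columns and $\Gamma,K$ are positive definite. The likelihood ratio against the null distribution is proportional to

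$$\exp\operatorname{tr}(M'X'Y)=\exp\operatorname{tr}(\Xi'TWK),\qquad \Xi\equiv Q'P.$$

Choose the first $q$ columns of $U$ to be a positively oriented basis for the columns of $XB$. Then $V(B)=\det\Xi_0$.

We have $X'Y=\hat M\,Y'Y$, and $S$ is the within-group scatter matrix plus $\hat MY'Y\hat M'$. Hence $\hat B$ equals $S^{-1}X'Y$, and so $(A')^{-1}W$, up to a right factor of positive determinant. It follows that $\rho=\det W_0$.

Let $T_0$ and $T_1$ be the diagonal blocks of $T$, of orders $q$ and $p-q$. Lemma 4 gives

$$E\{V(B)\mid L\}=c_*\,\rho\;\tilde E\,\Psi(TWK). \tag{6.3}$$

Here $\tilde E$ is null expectation weighted by $\det T_0$. The factor $c_*>0$ does not depend on the procedure, by the invariance in Lemma 1(b).

Under this weighting, $T_0'T_0\sim\mathcal W_q(n-p+q,I)$, while $T_1'T_1\sim\mathcal W_{p-q}(n-1,I)$. Let $Z$ be a standard normal $n\times p$ matrix. Obtain $Z^\circ$ from it by setting the last $p-q$ entries of the last row to zero. We claim that $T'T$ and $Z^{\circ\prime}Z^\circ$ have the same law.

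To see this, replace $T_0$ by a standard normal $(n-p+q)\times q$ matrix, which preserves the law of $T'T$. The first $q$ columns are now standard normal in $n$ dimensions. By their rotational invariance, the other columns matter only through their Gram matrix. That matrix is $\mathcal W_{p-q}(n-1,I)$ in both cases, which proves the claim.

Since $E(Z\mid Z^\circ)=Z^\circ$ and $\Psi$ is convex,

$$\tilde E\,\Psi(TWK)=E\,\Psi(Z^\circ WK)\le E\,\Psi(ZWK).$$

The right side does not depend on $W$. For normal discrimination $W$ consists of the first $q$ coordinate vectors, so that $\rho=1$ and equality holds. Now (6.2) follows from (6.3). ∎

## 7. THE LARGE-SAMPLE LIMIT

Finally we connect these results with Efron's. Return to two populations, fix $p$ and $\Delta$, and let $n_1/n\to\pi_1\in(0,1)$, with $\pi_0=1-\pi_1$ and $\kappa=\pi_1\pi_0\Delta^2$.

Consider the last $p-1$ coordinates of the two coefficient vectors in the standard situation, multiplied by $\sqrt n$. By Lemmas 2 and 3 and Section 5 of [5], they are asymptotically normal with mean zero. Their covariance matrices are $s^2I$ for normal discrimination and $s^2I/\mathrm{ARE}$ for logistic regression, where $s^2=(1+\kappa)/(\pi_1\pi_0)$.

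Both estimators are regular and asymptotically linear. The first is efficient, so it is asymptotically independent of their difference [7]. The joint limit is therefore $sZ$ and $s(Z+cZ_*)$, where $Z,Z_*$ are independent $\mathcal N_{p-1}(0,I)$ vectors and $c^2=1/\mathrm{ARE}-1$.

Logistic regression is closer when $|Z+cZ_*|<|Z|$. Conditioning on $Z_*$ gives

$$\operatorname{prob}\{\bar\alpha<\hat\alpha\}\to\operatorname{prob}\Big\{t_{p-1}>\tfrac c2\,(p-1)^{1/2}\Big\}, \tag{7.1}$$

where $t_{p-1}$ has Student's distribution. This is the quantity tabulated in Section 1.

The total covariance matrix tends to $I+\kappa e_1e_1'$, so $n\kappa\theta^2\to c^2|Z_*|^2$ in law. Thus $\theta^2$ is a specification statistic of the type used by Lo [11]. Since $1-F\sim(1+\kappa)\theta^2/2$ for small $\theta$,

$$n(1-F)\to\frac{1+\kappa}{2\kappa}\,c^2\chi^2_{p-1},\qquad n(1-\cos\hat\alpha)\to\frac{1+\kappa}{2\kappa}\,\chi^2_{p-1}$$

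in law. The first limit is the additional loss predicted by (1.4), and the second is the loss of normal discrimination itself. Their means are in the ratio $1/\mathrm{ARE}-1$, in agreement with Efron's formula.
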